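# Maximum Coverage in Random-Arrival Edge Streams with a Large Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

In *maximum coverage*, we pick $k$ out of $m$ subsets of $\{1,\dots,n\}$ so as to cover as many elements as possible; OPT denotes the best achievable coverage. In the edge-streaming model, the input is a stream of set-element pairs, each listed once. Warneke, Choudhury and Wirth (ESA 2023) proved that every constant approximation factor needs space nearly linear in $m$, even if the pairs arrive in uniformly random order.

Their hard instances have small OPT. We show that random arrival does help when OPT is large. Suppose the algorithm is promised that $\mathrm{OPT}\ge v$, a promise that is of no help in arbitrary order. For single-pass algorithms and in-expectation guarantees, we prove the following.

- For fixed $k$ and $\varepsilon$, a factor of $1/2-\varepsilon$ is achievable in $\tilde O(1+m/v)$ space, where the hidden power of $\log(mn)$ is $O(k^2)$. In particular, polylogarithmic space suffices when $\mathrm{OPT}\ge m$.
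- For every $k$, a factor of $1-1/\mathrm e-\varepsilon$ is achievable in $\mathrm{poly}(k/\varepsilon)\cdot\tilde O(\sqrt m+m/v)$ space.
- For fixed $k$, every constant factor requires $\tilde\Omega(m/v)$ space. Moreover, $1/2$ is the exact threshold for polylogarithmic space under the promise $\mathrm{OPT}\ge m$: for every $\varepsilon>0$ and every sufficiently large fixed $k$, a factor of $1/2+\varepsilon$ requires space polynomial in $m$.

**Keywords and phrases** Maximum Coverage, Edge Streams, Random Arrival, Local Computation, Information Complexity

## 1 Introduction

An instance of maximum coverage consists of a family $\mathcal F$ of $m$ subsets of $[n]$ and an integer $k\le m$. The *coverage* of a collection of sets is the size of its union, and we seek $k$ sets of largest coverage, OPT. The greedy algorithm attains a factor of $1-1/\mathrm e$, and it is NP-hard to do better [9].

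A streaming algorithm reads the instance once and stores little of it. In a *set stream*, the sets arrive whole. In an *edge stream*, each item is a pair $(S,e)$ recording that $e\in S$, so the contents of a set are scattered. In either case the order may be *arbitrary* or uniformly *random*. Following Warneke, Choudhury and Wirth [19], we call an algorithm *low-space* if its space is polylogarithmic in $m$ and $n$, with any dependence on $k$.

Warneke et al. asked whether random arrival improves the best low-space approximation factor. They found that it does for set streams. For edge streams, they showed that no constant factor is possible in low space, just as in arbitrary order.

In their hard instances, however, all sets but at most one are singletons. A large set behaves differently, since it sends edges throughout a random stream. An algorithm can therefore inspect large sets a few at a time. This is enough to find the largest set, which gives a factor of $1/k$. To do better, one must detect overlaps, and here there is a real obstacle. Two edges $(S,e)$ and $(S',e)$ typically arrive a constant fraction of the stream apart. Waiting that long to compare each of $m$ candidates with a chosen set is not an option in low space.

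In this paper, we overcome this obstacle and determine how far one can go. For instances with $\mathrm{OPT}\ge m$, random arrival raises the best low-space factor, taken over all fixed $k$, from $0$ to exactly $1/2$.

### 1.1 Related work

Table 1 lists the single-pass results for edge streams.

**Set-streaming.** In arbitrary order, the low-space threshold is $1/2$, by an algorithm of McGregor and Vu [17] and a lower bound of Feldman et al. [10]. In random order, it is $1-1/\mathrm e$. The first such algorithm, for large $k$, is due to Warneke et al. [19], and Chakrabarti et al. [8] reduced the space to $\tilde O_\varepsilon(k)$. Matching hardness results appear in [15, 17].

**Edge-streaming.** Bateni et al. [4] achieve a factor of $1-1/\mathrm e-\varepsilon$ in $\tilde O_\varepsilon(m)$ space. Indyk and Vakilian [11] showed that estimating OPT within a factor $\alpha$ takes $\tilde\Theta(\alpha^2m)$ space in arbitrary order. A promise that $\mathrm{OPT}\ge v$ does not help in that model, because every element can be replaced by $v$ copies.

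For random order, the closest work is the lower bound of Warneke et al. [19] and a *set cover* algorithm of Khanna et al. [14]. The latter obtains an $\tilde O(\sqrt n)$-approximation in $\tilde O(m/\sqrt n)$ space by examining the sets in batches. The case $k=1$ of our problem is essentially the *needle problem* [1], whose space complexity was determined up to logarithmic factors by Lovett and Zhang [16].

**Table 1** Single-pass edge-streaming maximum coverage. Here $\alpha,\delta,\varepsilon>0$ are fixed.

| Arrival | Promise | $k$ | Approximation | Space | Ref. |
|---|---|---|---|---|---|
| Arbitrary | None | Any | $1-1/\mathrm e-\varepsilon$ | $\tilde O(m)$ | [4] |
| Arbitrary | $\mathrm{OPT}\ge v$ | 1 | $\alpha$ | $\Omega(m)$ | [11] |
| Random | None | 1 | $\alpha$ | $\Omega(m^{1-\delta})$ | [19] |
| Random | $\mathrm{OPT}\ge v$ | Fixed | $1/2-\varepsilon$ | $\tilde O(1+m/v)$ | **Here** |
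| Random | $\mathrm{OPT}\ge v$ | Any | $1-1/\mathrm e-\varepsilon$ | $\mathrm{poly}(k)\,\tilde O(\sqrt m+m/v)$ | **Here** |
| Random | $\mathrm{OPT}\ge v$ | Fixed | $\alpha$ | $\tilde\Omega(m/v)$ | **Here**, via [16] |
| Random | $\mathrm{OPT}\ge m$ | Fixed, large | $1/2+\varepsilon$ | $m^{\Omega_k(1)}$ | **Here** |

### 1.2 Our contributions

Throughout, the stream lists each edge exactly once, in uniformly random order. The algorithm knows $m,n,k$ and $v$, but not the length of the stream. It makes one pass and returns the IDs of at most $k$ sets. Approximation factors are in expectation, space is in bits, and running time is unrestricted. We assume $\varepsilon<1/10$ and write
$$\Lambda=k\varepsilon^{-1}\log_2(2mn).$$

**Algorithms.** Our first result is a low-space algorithm.

▶ **Theorem 1.** *Under the promise $\mathrm{OPT}\ge v$, there is a random-arrival edge-streaming algorithm with approximation factor $1/2-\varepsilon$ that uses $\Lambda^{O(k^2)}(1+m/v)$ space.*

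For example, suppose a constant number of vertices in a directed graph dominate a constant fraction of it, and the arcs arrive in random order. Then polylogarithmic space suffices to find equally many vertices that dominate almost half as much.

With more space, still sublinear in $m$, we match the greedy algorithm. The dependence on $k$ is now polynomial.

▶ **Theorem 2.** *Under the promise $\mathrm{OPT}\ge v$, there is a random-arrival edge-streaming algorithm with approximation factor $1-1/\mathrm e-\varepsilon$ that uses $\Lambda^{O(1)}(\sqrt m+m/v)$ space.*

**Hardness.** A short reduction from the needle problem shows that the term $m/v$ is needed. Thus, for fixed $k$ and up to polylogarithmic factors, Theorem 1 is space-optimal for every $v$, and Theorem 2 is space-optimal for $v\le\sqrt m$.

▶ **Theorem 3.** *Fix $k$ and $\alpha>0$, and let $1\le v\le m$. Under the promise $\mathrm{OPT}\ge v$, any random-arrival edge-streaming algorithm with approximation factor $\alpha$ uses $\tilde\Omega(m/v)$ space, even when $n=m^5$.*

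Our main hardness result is that the factor in Theorem 1 is also optimal.

▶ **Theorem 4.** *For every $\varepsilon>0$ there is a $k_0$ such that the following holds for each fixed $k\ge k_0$. Under the promise $\mathrm{OPT}\ge m$, any random-arrival edge-streaming algorithm with approximation factor $1/2+\varepsilon$ uses $\Omega(m^c)$ space, where $c=3^{-k-2}$, even when $n\le m^2$.*

We do not know whether the dependence on $k$ in Theorem 1 can be made polynomial. For $v\gg\sqrt m$, we also leave open the exact space needed for factors between $1/2$ and $1-1/\mathrm e$.

## 2 Reaching 1/2 in Low Space

In this section, we prove Theorem 1. Comparing a candidate with one chosen set is slow, so we compare it with a whole family of sets. If a family has $N$ members, the fraction of them that contain a given element can be estimated from roughly a $1/N$ fraction of the stream. That is also the time available per candidate when $N$ candidates remain. We therefore let the surviving candidates themselves stand in for the next chosen set. The tests become slower only as fast as the candidates become fewer.

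Two ingredients come from earlier work. The threshold $\mathrm{OPT}/(2k)$ is that of Badanidiyuru et al. [2]. Recursive tests that stop at the first failed level were used by Kapralov et al. [13] to estimate matching size.

Here and in Section 3, we allow an $O(\varepsilon)$ loss in the approximation factor, which is removed by rescaling $\varepsilon$.

### 2.1 Preliminaries: Timestamps and sketches

**Stream length.** We may assume that the algorithm knows the number of edges. To see this, run one copy for each length $\lceil(1+\varepsilon)^i\rceil\le mn$ on the prefix of that length, and use the answer of the last copy to finish. Its prefix is a randomly ordered sub-instance that contains each edge with probability at least $1-\varepsilon$. The optimum of this sub-instance has expectation at least $(1-\varepsilon)\mathrm{OPT}$. By Markov's inequality, it is at least $v/2$ with probability at least $1-2\varepsilon$. So we run the copies with promise $v/2$, at a loss of $O(\varepsilon)$.

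**Timestamps.** Divide the time interval $(0,1]$ into $Q$ equal slots. If $\ell$ edges and $Q'$ slots remain, assign the next $\mathrm{Bin}(\ell,1/Q')$ edges to the next slot. Since the order is uniform, the edges receive independent, uniformly random slots. The *timestamp* of an edge is the right endpoint of its slot. In this section, $Q=mn$.

The next lemma holds for all intervals at once. It therefore applies to intervals that the algorithm chooses adaptively.

▶ **Lemma 5.** *Fix $(2mn)^{O(k)}$ weight functions from the edges to $[0,1]$, and let $R=C\Lambda$ for a sufficiently large constant $C$. With probability at least $1-\varepsilon$, the following holds for each of these functions $w$ and every interval $I\subseteq(0,1]$. If $\mu=|I|\sum_f w(f)$, the total weight $X$ of the edges with timestamps in $I$ satisfies*
$$|X-\mu|\le\sqrt{R\mu}+R,\qquad\text{and hence}\qquad X\le2\mu+2R.$$

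**Proof.** The variable $X$ is a sum of independent variables in $[0,1]$, and $|\mathbb E X-\mu|\le1$. Apply Bernstein's inequality and take a union bound over the functions and the at most $Q^2$ ranges of slots. ◀

**Sketches.** The distinct-elements sketch of Bar-Yossef et al. [3] gives a $(1\pm\varepsilon)$-estimate with failure probability $\delta$ in $O(\varepsilon^{-2}\log n\log(1/\delta))$ space. The sketch of a union can be computed from the sketches of its parts. A union bound over collections of at most $k$ sets gives the following standard fact.

▶ **Lemma 6.** *Given $g\le m$ set IDs and an edge stream in any order, $g\Lambda^{O(1)}$ space suffices to find, with probability at least $1-\varepsilon$, a $(1-2\varepsilon)$-approximate solution among those $g$ sets.*

### 2.2 Nested families

We first define a structure that depends only on the instance. Fix an integer $V$ with $\mathrm{OPT}\le V\le(1+\varepsilon)\mathrm{OPT}$; every set has size at most $V$. Let
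$$\eta=\frac{\varepsilon}{100k^3\ln(2m)},\qquad\gamma_j=\eta^{k+1-j},\qquad\beta_j=\frac{\gamma_{j+1}}{8k},\qquad I_j=\Big[\frac1{2k}+\frac{(j-1)\varepsilon}{k^2},\ \frac1{2k}+\frac{j\varepsilon}{k^2}\Big].$$

Start with $\mathcal F_0=\mathcal F_0^+=\mathcal F$, $N_0=m$, and $y_1(e)=1$ for all $e$. For $j=1,\dots,k$, define
$$a_j(S)=\frac1V\sum_{e\in S}y_j(e),\qquad\mathcal F_j=\{S:a_j(S)\ge\theta_j+\gamma_j\},\qquad\mathcal F_j^+=\{S:a_j(S)\ge\theta_j-\gamma_j\},$$
where the threshold $\theta_j$ is supplied by Lemma 7 below. Let $N_j=|\mathcal F_j|$. Let $\pi_j(e)$ be the fraction of the sets in $\mathcal F_j$ that contain $e$, taken to be $0$ if $\mathcal F_j$ is empty. Finally, put
$$y_{j+1}(e)=y_j(e)(1-\pi_j(e)).$$

To interpret this, draw one set uniformly and independently from each nonempty family $\mathcal F_1,\dots,\mathcal F_k$. Then $y_j(e)$ is the probability that the draws before the $j$th all miss $e$, and $Va_j(S)$ is the expected marginal gain of $S$ at that point.

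Our tests cannot classify the sets in $\mathcal F_j^+\setminus\mathcal F_j$ reliably. We choose $\theta_j$ so that these sets are few compared with $\mathcal F_j$, however small that family is.

▶ **Lemma 7.** *Pack consecutive intervals of length $2\gamma_j$ into $I_j$, starting from its left end. The midpoint $\theta_j$ of one of them gives $|\mathcal F_j^+|\le(1+\beta_j)N_j$.*

**Proof.** The number of intervals is $z=\lfloor50k\ln(2m)/\gamma_{j+1}\rfloor$, so $z-1\ge4\ln(2m)/\beta_j$. Suppose every midpoint fails. Move from right to left through the endpoints $p$, and consider the number of sets with $a_j(S)\ge p$. It is positive after the first step, and grows by a factor of more than $1+\beta_j$ at each later step. It finishes at no less than $(1+\beta_j)^{z-1}\ge\exp(\beta_j(z-1)/2)>m$, a contradiction. ◀

Since $a_j\le a_{j-1}$ and $I_j$ lies to the right of $I_{j-1}$, the families are nested:
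$$\mathcal F_j\subseteq\mathcal F_j^+\subseteq\mathcal F_{j-1}.$$

▶ **Lemma 8.** *The random draws described above have expected coverage at least $(1/2-2\varepsilon)\mathrm{OPT}$.*

**Proof.** If all $k$ families are nonempty, each draw has expected marginal gain at least $V/(2k)$, giving $V/2$ in total.

Otherwise, some $\mathcal F_j$ is empty, so every set has $a_j(S)\le(1/2+\varepsilon)/k$. Summing over an optimal solution, the first $j-1$ draws miss at most $(1/2+\varepsilon)V\le(1/2+2\varepsilon)\mathrm{OPT}$ of its elements in expectation. ◀

### 2.3 Sampling from the families

Set
$$\sigma=\frac{\gamma_1}{8k},\qquad T=\Big\lceil\frac{8R}{\sigma^2}\Big\rceil,\qquad D=\frac{2^{k+1}T}{\varepsilon}.$$
Both $T$ and $D$ are $\Lambda^{O(k)}$. When $\mu\le2T$, the error in Lemma 5 is at most $\sigma T$. We assume that $m,v\ge D$, since otherwise Theorem 1 follows by applying Lemma 6 to all $m$ sets.

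Let $j^*$ be the first $j$ with $N_j<D$, or $k$ if there is none. The algorithm guesses $V$ and $j^*$. For each $j\le j^*$, it also guesses $\theta_j$ and an integer $\hat N_j\in[N_j,(1+\sigma)N_j]$. Using geometric grids for $V$ and the $\hat N_j$, there are $\Lambda^{O(k^2)}$ combinations.

We run Algorithm 1 for all combinations in parallel. A run is discarded if it exceeds the space bound proved below or is unfinished at time $2\varepsilon$. At that time, we merge the pools of the remaining runs and apply Lemma 6 to the pooled sets on the rest of the stream.

**Algorithm 1** One run of the low-space algorithm. All active calls read the stream concurrently.

```
Main:
 1: flag each edge independently with probability T/(εV)
 2: for each flagged edge (S,e) arriving in (0,ε]: start Filter(S,j*)
 3: whenever a call started on Line 2 passes Test(S,j):
 4:     add S to the pool with probability min{1, 2D/N̂_j}

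Filter(S,i):
 5: run Test(S,1), ..., Test(S,i) in turn, rejecting at the first failure
 6: accept

Test(S,j):
 7: for the next T/V units of time, store each e for which (S,e) arrives
 8: for all stored e and all i < j, in parallel: π̂_i(e) ← Share(e,i)
 9: pass if (1/T) Σ_e Π_{i<j} (1 − π̂_i(e)) ≥ θ_j

Share(e,i):
10: for the next T/N̂_i units of time, start Filter(S,i) when (S,e) arrives
11: wait for these calls, and return min{1, (number accepted)/T}
```

From now on, we analyse the run with the correct guesses.

**Duration.** Put $\omega_j=T/V+T/N_{j-1}$, which is nondecreasing in $j$. Let $\tau_j$ be the longest possible duration of Filter$(\cdot,j)$, with $\tau_0=0$. A call to Test$(\cdot,j)$ lasts at most $\omega_j+\tau_{j-1}$, so $\tau_j\le2\tau_{j-1}+\omega_j$. For $j\le j^*$, both $V$ and $N_{j-1}$ are at least $D$, and induction gives
$$\tau_j\le(2^j-1)\omega_j\le\varepsilon.\tag{1}$$
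Hence the run ends by time $2\varepsilon$.

**The good event.** By Chernoff bounds, with probability $1-O(\varepsilon)$, every set has at most $2T/\varepsilon$ flagged edges, and every set of size at least $V/(2k)$ has a flagged edge in $(0,\varepsilon]$. The flags are independent of the timestamps, so we may fix them and apply Lemma 5 to the following weight functions:

1. For each $S$ and $j$, weight $y_j(e)$ on each edge $(S,e)$. The case $j=1$ counts the edges of $S$.
2. For each $e$ and each family $\mathcal F_j$ or $\mathcal F_j^+$, the indicator of the edges joining $e$ to that family.
3. For each $\mathcal F_j^+$, the indicator of its flagged edges.
4. For each collection of at most $k$ sets, the indicator of one of its edges per covered element.

We condition on all of these events. Claims 9 and 10 below are then deterministic statements.

▷ **Claim 9.** For $j\le j^*$, every call to Test$(S,j)$ passes if $S\in\mathcal F_j$ and fails if $S\notin\mathcal F_j^+$.

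*Proof.* We use induction on $j$. Let $i<j$. By induction and nestedness, Filter$(\cdot,i)$ accepts every set in $\mathcal F_i$ and no set outside $\mathcal F_i^+$. So the number accepted by Share$(e,i)$ lies between the numbers of edges that join $e$ to $\mathcal F_i$ and to $\mathcal F_i^+$ in its interval.

For these two counts, the values of $\mu$ in Lemma 5 are at least $T(\pi_i(e)-\sigma)$ and at most $T(\pi_i(e)+\beta_i)\le2T$, respectively. The latter bound uses Lemma 7. Since $\sigma\le\beta_i$, we obtain
$$|\hat\pi_i(e)-\pi_i(e)|\le2\beta_i\le\gamma_j/(4k).$$
Each product on Line 9 is therefore within $\gamma_j/4$ of $y_j(e)$.

By Lemma 5, Line 7 stores at most $2T$ elements, and their $y_j$-values sum to $Ta_j(S)\pm\sigma T$. So the left-hand side on Line 9 is within $\gamma_j/2+\sigma<\gamma_j$ of $a_j(S)$. ◁

**Approximation factor.** Let $j\le j^*$. Every $S\in\mathcal F_j$ has size at least $V/(2k)$, so Line 2 starts a call for $S$, and this call passes the first $j$ tests. Thus $S$ gets at least one independent coin toss on Line 4 at level $j$. If $N_{j^*}<D$, then all of $\mathcal F_{j^*}$ enters the pool, and hence so does every later family.

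We now replace the random draws of Lemma 8 by pooled sets, one level at a time. Suppose the sets before level $j$ have been fixed, using only coins from earlier levels. For $S\in\mathcal F_j$, let $\Phi(S)$ be the expected coverage when the $j$th set is $S$ and the later sets are random.

Since $0\le\Phi\le\mathrm{OPT}$, at least an $\varepsilon/k$ fraction of $\mathcal F_j$ has $\Phi(S)\ge\mathbb E\Phi-\varepsilon\mathrm{OPT}/k$. Either all of these sets are pooled, or the level-$j$ coins miss them all with probability at most $\exp(-\varepsilon D/k)\le\varepsilon/k$. So, with probability at least $1-\varepsilon$, the pool contains a solution of coverage at least $(1/2-3\varepsilon)\mathrm{OPT}$.

By the fourth type of weight function, ignoring the edges before time $2\varepsilon$ costs this solution at most $2\varepsilon\mathrm{OPT}+\sqrt{R\cdot\mathrm{OPT}}+R\le3\varepsilon\mathrm{OPT}$. Lemma 6 then yields coverage $(1/2-O(\varepsilon))\mathrm{OPT}$. The failure events have total probability $O(\varepsilon)$, so the same bound holds in expectation.

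**Space consumption.** Each active call stores $\Lambda^{O(k)}$ bits, so it suffices to count active calls. The point is that the factor $m/V$ is paid once, rather than at every level of the recursion. Put
$$u=\min(m,V),\qquad M_j=\max(N_j,u),\qquad A=2^{k+8}k^2T^2,$$
and note that $m=M_0\ge M_1\ge\dots\ge u$.

▷ **Claim 10.** For $j\le j^*$, a call to Test$(\cdot,j)$ and its descendants never comprise more than $A^jm/M_{j-1}$ active calls.

*Proof.* The case $j=1$ is immediate. For the inductive step, fix a moment in time, a child Share$(e,i)$ with $i<j$, and a level $l\le i$. We count the calls to Filter$(S,i)$ started by this child that are currently running Test$(S,l)$.

For each such call, $S\in\mathcal F_{l-1}^+$ by Claim 9. Also, by (1), the edge $(S,e)$ arrived in the last $2^k\omega_l$ units of time, and it arrived in the interval on Line 10. Since $|\mathcal F_{l-1}^+|\le2N_{l-1}$, the relevant $\mu$ in Lemma 5 is at most
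$$2N_{l-1}\min\Big(2^k\omega_l,\frac T{N_i}\Big)\le2^{k+1}T\min\Big(\frac{N_{l-1}}u+1,\frac{N_{l-1}}{N_i}\Big)\le2^{k+2}T\,\frac{M_{l-1}}{M_i}.$$
In the last step, use the first term of the minimum if $M_i=u$, and the second if $M_i=N_i$.

There are thus at most $2^{k+4}TM_{l-1}/M_i$ such calls. By induction, each accounts for at most $2A^{j-1}m/M_{l-1}$ active calls, and the factors $M_{l-1}$ cancel. Summing over $l$ and using $M_i\ge M_{j-1}$, the child accounts for at most $2^{k+6}kTA^{j-1}m/M_{j-1}$ active calls. There are at most $2kT$ children, and the claim follows. ◁

The same count applies to Line 2. The sets in $\mathcal F_{l-1}^+$ have at most $4N_{l-1}T/\varepsilon$ flagged edges. By Lemma 5, at most $2^{k+5}T^2M_{l-1}/(\varepsilon u)$ of these lie in any interval of length $2^k\omega_l$. Applying Claim 10 and summing over $l$, the total number of active calls is always
$$O\big(k2^kT^2\varepsilon^{-1}A^k\cdot m/u\big)\le\Lambda^{O(k^2)}(1+m/v).$$

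Finally, Line 4 tosses at most $4N_jT/\varepsilon$ coins at level $j$, so the expected size of the pool is at most $8kDT/\varepsilon$. By Markov's inequality, the pool has size $\Lambda^{O(k)}$ with probability at least $1-\varepsilon$. The correct run is therefore discarded with probability only $O(\varepsilon)$. Multiplying the space bound by the number of runs proves Theorem 1.

## 3 Beating 1/2 in Sublinear Space

In this section, we prove Theorem 2. Parameter names are local to the section.

The algorithm runs the continuous greedy method [7], with the stream as its clock. If we watch a set $S$ for a total time $x(S)$, we see each of its elements with probability $x(S)$. The expected number of distinct elements seen is therefore exactly the multilinear extension of the coverage function,
$$f(x)=\sum_{e\in[n]}\Big(1-\prod_{S\ni e}(1-x(S))\Big).$$
We store the elements seen, after subsampling the universe as in McGregor and Vu [17]. We estimate the gradient of $f$ in batches, in the spirit of Khanna et al. [14]. Using more batches requires fewer counters but a larger sample, and the two costs balance at $\sqrt m$.

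We need two known results.

▶ **Theorem 11** (Bellare and Rompel [5]). *Let $\lambda\ge4$ be even. Let $X$ be a sum of $\lambda$-wise independent variables in $[0,1]$, with mean $\mu$. For all $a>0$,*
$$\mathbb P[|X-\mu|\ge a]\le8\big((\lambda\mu+\lambda^2)/a^2\big)^{\lambda/2}.$$

▶ **Theorem 12** (Srinivasan [18]). *Given $x\in[0,1]^{\mathcal F}$ with sum $k$, one can sample $k$ sets from its support so that, for every $\mathcal G\subseteq\mathcal F$, the probability that no member of $\mathcal G$ is chosen is at most $\prod_{S\in\mathcal G}(1-x(S))$.*

This rounding needs only $x$, and its expected coverage is at least $f(x)$. In particular, $f(x)\le\mathrm{OPT}$.

Let $r$ be the least power of two that is at least $k^2/\varepsilon$. Let $\lambda=2\lceil Cr\Lambda\rceil$ for a sufficiently large constant $C$, and let $T$ be the least power of two that is at least $8\lambda k^2/\varepsilon^2$. All three are $\Lambda^{O(1)}$. We assume that $v\ge Tr$, as otherwise Lemma 6 suffices.

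We run Algorithm 2 for every power of two $V\in[v,2n]$. Call $V$ *correct* if $\mathrm{OPT}\le V<2\,\mathrm{OPT}$. Each run generates timestamps with $Q=rB$ slots, grouped into $r$ rounds of $B$ slots. A run is discarded if it ever marks more than $2TrB$ elements. At the end, we round the vector with the highest score using Theorem 12.

**Algorithm 2** One run of the sublinear-space algorithm.

```
 1: B ← the largest power of two at most min{√m, V/(Tr)};  p ← TrB/V
 2: split the sets into B batches of size at most ⌈m/B⌉
 3: draw a λ-wise independent h : [n] → {0,1} with P[h(e) = 1] = p
 4: L_1 ← any k sets
 5: for each round t = 1, ..., r:
 6:     for each slot b = 1, ..., B of round t:
 7:         create a zero counter for each set in batch b
 8:         for each edge (S,e) in this slot with h(e) = 1:
 9:             if S ∈ L_t: mark e
10:             if S is in batch b and e was not marked before round t:
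11:                 increment the counter of S
12:         keep only the k largest counters of this round so far
13:     L_{t+1} ← the sets owning the k kept counters
14: x(S) ← |{t ≤ r : S ∈ L_t}| / r
15: return x, with score (number of marked elements)/p − εV
```

**Concentration.** First suppose that the lists $L_1,\dots,L_r$ are prescribed in advance. Put $x_t(S)=|\{t'\le t:S\in L_{t'}\}|/r$ and
$$g_t(S)=\frac{\partial f}{\partial x(S)}(x_t)=\sum_{e\in S}\ \prod_{S'\ni e,\ S'\ne S}(1-x_t(S')).$$
The final number of marked elements has mean $pf(x_r)$. An edge that arrives in round $t$ cannot have marked its element earlier, so the counter of $S$ in round $t$ has mean
$$\frac p{rB}\,g_{t-1}(S)=\frac TV\,g_{t-1}(S).$$

Each of these quantities is a sum of $\lambda$-wise independent indicators, one per element. By Theorem 11, it is within $2\sqrt{\lambda\mu+\lambda^2}$ of its mean $\mu$, except with probability $8\cdot2^{-\lambda}$. There are at most $m^{rk}$ sequences of lists. Hence, with probability at least $1-\varepsilon$, these bounds hold for every sequence and every $V$. They then hold for the sequences that the algorithm actually chooses. We condition on this event.

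**Approximation factor.** Consider the correct $V$. Every counter has mean at most $T$, and so has error at most $2\sqrt{2\lambda T}\le\varepsilon T/k$. It therefore determines $g_{t-1}(S)$ to within $2\varepsilon\mathrm{OPT}/k$. If $\mathcal O$ is an optimal solution, then
$$\sum_{S\in L_{t+1}}g_{t-1}(S)\ge\sum_{S\in\mathcal O}g_{t-1}(S)-4\varepsilon\mathrm{OPT}\ge(1-4\varepsilon)\mathrm{OPT}-f(x_{t-1}).$$

Every point on the segment from $x_t$ to $x_{t+1}$ is within $\ell_1$-distance $2k/r$ of $x_{t-1}$. Along this segment, the partial derivative for $S$ thus differs from $g_{t-1}(S)$ by at most $2k|S|/r\le2\varepsilon\mathrm{OPT}/k$. Integrating, and using $f(x_{t-1})\le f(x_t)$, we get
$$f(x_{t+1})-f(x_t)\ge\frac1r\big((1-6\varepsilon)\mathrm{OPT}-f(x_t)\big)\qquad(1\le t<r).$$
Therefore
$$f(x_r)\ge\big(1-(1-1/r)^{r-1}\big)(1-6\varepsilon)\mathrm{OPT}\ge(1-1/\mathrm e-O(\varepsilon))\mathrm{OPT}.$$

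It remains to check that the score selects a good run. For *every* $V$, the number of marked elements differs from $\mu=pf(x_r)$ by at most
$$2\sqrt{\lambda\mu}+2\lambda\le\varepsilon\mu+3\lambda/\varepsilon\le\varepsilon\mu+\varepsilon pV.\tag{2}$$
So each score lies between $(1-\varepsilon)f(x_r)-2\varepsilon V$ and $(1+\varepsilon)f(x_r)$. The $f$-value of the highest-scoring run is therefore at most $O(\varepsilon)\mathrm{OPT}$ below that of the correct run.

**Space consumption.** By (2), the correct run marks at most $2pV=2TrB$ elements, so it is not discarded. Each run stores $O(TrB+m/B+rk+\lambda)$ words. We have $B\le\sqrt m$ and $m/B\le2\sqrt m+2Trm/v$, and there are $O(\log n)$ runs. This proves Theorem 2.

## 4 Hardness Results

### 4.1 The dependence on the optimum

We use the following bound for the needle problem.

▶ **Theorem 13** (Lovett and Zhang [16]). *Let $N$ be at least a sufficiently large multiple of $t^2$. Consider $t$ independent samples from $[N]$. In the uniform case, each sample is uniform. In the planted case, each sample equals a hidden uniformly chosen value with probability $p$, and is uniform otherwise. A single-pass algorithm that distinguishes the cases with sufficiently small constant error uses $\Omega(1/(p^2t\log t))$ space.*

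**Proof of Theorem 3.** Increasing $v$ only strengthens the promise. So, at the cost of a logarithmic factor, assume $v\ge C\log m$ for a large constant $C=C(k,\alpha)$. Put $p=16k/(\alpha m)$ and $t_0=\lceil2v/p\rceil$, and let $N=\mathrm{poly}(m)$ be a sufficiently large multiple of $m$.

Convert a segment of $t_0$ samples into an edge stream by pairing the set ID $x\bmod m$, for each sample $x$, with a fresh random element of $[m^5]$. With probability $1-o(1)$, these elements are distinct. Given the resulting edges, their order is uniform.

In the planted case, Chernoff bounds show that, with probability $1-o(1)$, the planted set has size at least $v$ and every other set has size at most $\alpha v/(4k)$. An algorithm with factor $\alpha$ must then return the planted set with probability at least $\alpha/2$.

Run the algorithm on $O(1/\alpha)$ successive segments, and keep all the returned IDs. Count their occurrences in one further segment, and answer "planted" if some count is at least $v$. In the uniform case, no ID reaches this count, with probability $1-o(1)$. This distinguishes the cases with arbitrarily small constant error, using $t=O(t_0)$ samples and $O(\log m)$ extra bits. Since $p^2t=O(v/m)$, Theorem 13 gives the result. ◀

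### 4.2 The 1/2 barrier

We now prove Theorem 4. Our instance is a version of the coverage function that Feldman et al. [10] used for *arbitrary-arrival set streams*. It has $k$ groups of sets. Each group hides one good set, which can be recognised only by comparison with later groups. In their setting, the later groups arrive too late.

In our setting, all groups arrive together, so we need a different way of hiding the good sets. We make each group polynomially smaller than the one before. The edges of the later groups then arrive too rarely for an algorithm to check many candidates against them.

**Constructing the instance.** Fix $k$ and let $n\to\infty$; constants may depend on $k$. Put $b=\lceil k^{1/3}\rceil$ and, for $1\le j\le k+1$,
$$A_j=\sqrt{1-\frac{j-1}{k+b}},\qquad m_j=\big\lceil n^{1-3^jc}\big\rceil.$$
Give each element an independent uniform label $u_e\in(0,1]$, and let $U_j=\{e:u_e\le A_j\}$.

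For $j\le k$, the group $\mathcal G_j$ has $m_j$ sets. One uniformly chosen member, the *needle*, equals $U_j\setminus U_{j+1}$. Every other member, a *decoy*, contains each element of $U_j$ independently with probability $d_j=1-A_{j+1}/A_j$. The total number of sets satisfies $\sqrt n\le m=o(n)$.

▷ **Claim 14.** With probability $1-o(1)$, we have $\mathrm{OPT}\ge(1-A_{k+1}-o(1))n$, and every $k$ decoys cover at most $(1/2+1/(4b)+o(1))n$ elements.

*Proof.* The needles cover the complement of $U_{k+1}$, which gives the first statement.

Now fix $k$ decoys, with $k_j$ of them in $\mathcal G_j$, and put $\lambda_j=\ln(A_j/A_{j+1})$. An element with label $u$ is missed with probability $\exp(-G(u))$, where $G(u)=\sum_jk_j\lambda_j\mathbf 1[u\le A_j]$. By convexity, $\exp(-G)\ge u(1-\ln u-G)$. Integrating over $u$, an element is missed with probability at least
$$\frac34-\frac12\sum_jk_j\lambda_jA_j^2.$$
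We have $\lambda_j\le1/(2(k+b)A_{j+1}^2)$ and $A_j^2/A_{j+1}^2\le1+1/b$. So $\lambda_jA_j^2\le(1+1/b)/(2k)$, and the displayed expression is at least $1/2-1/(4b)$. The elements are independent, so Hoeffding's inequality and a union bound over at most $m^k$ collections finish the proof. ◁

**Hiding the needles.** The main step is the following.

▶ **Lemma 15.** *For each $j\le k$, a deterministic algorithm with $s=\lfloor n^c\rfloor$ bits of memory returns the needle of $\mathcal G_j$ with probability $o(1)$.*

We use the squared Hellinger distance $H^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$. It is at most $1$, and at most the Kullback–Leibler divergence. The next lemma is a chain rule of the kind used by Jayram [12] and Braverman et al. [6]; we include a short proof.

▶ **Lemma 16.** *Let $P$ and $Q$ be two processes generating finite-valued variables $X_0,\dots,X_r$, with the same law for $X_0$. Let $H_t^2$ be the squared Hellinger distance between their laws for $X_t$ given $X_0,\dots,X_{t-1}$. If $\Delta=\sum_t\mathbb E_PH_t^2$, then the total variation distance between $P$ and $Q$ is at most $4\sqrt\Delta$.*

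**Proof.** Work under $P$, and let $L_t$ be the likelihood ratio of $Q$ to $P$ up to step $t$. Given the past, $L_t$ has mean at most $L_{t-1}$, and $\sqrt{L_t}$ has mean $\sqrt{L_{t-1}}(1-H_t^2)$.

Stop when $L_t$ first exceeds $4$, or at step $r$, and let $Z^2$ be the stopped value, with $Z\ge0$. Then $\mathbb EZ^2\le1$ and $\mathbb EZ\ge1-2\Delta$, so $\mathbb E(1-Z)^2\le4\Delta$. Whether or not we stop early, $(1-L_r)^+\le2|1-Z|$. The total variation distance is $\mathbb E(1-L_r)^+\le4\sqrt\Delta$. ◀

**Proof of Lemma 15.** Condition on $U_j$, on the contents of the earlier groups, and on the needle IDs of the later groups. Let $i$ be the ID of the needle of $\mathcal G_j$, and let $z\in\{0,1\}^{U_j}$ be its indicator vector. The *column* of $e\in U_j$ consists of $z_e$ and the memberships of $e$ in the later groups. The columns are independent, and each $z_e$ has law $\nu=\mathrm{Bernoulli}(d_j)$. We also write $\nu$ for products of this law.

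Let $Q$ be the true experiment. Let $P$ be the same experiment, except that set $i$ is replaced in the stream by a fresh decoy. Under $P$, the stream is independent of $i$, so $i$ is returned with probability at most $k/m_j$. We show that the algorithm behaves almost identically under $P$ and $Q$.

*Dividing the stream into rounds.* Put $q=(nm_{j+1})^{-1/2}$. Assign every pair $(S,e)$, whether or not it is an edge, an independent geometric round with parameter $q$. Order the pairs within each round uniformly at random. Deleting the non-edges gives a uniformly ordered edge stream. With probability at least $1-1/n$, all pairs appear in the first $r=\lceil q^{-1}\ln(mn^2)\rceil$ rounds.

Let $M_t$ be the memory state after round $t$. Let $X_0$ consist of $i$ and all the columns. For $t\ge1$, let $X_t$ consist of $M_t$ and the ordered list of pairs in round $t$; the list does not say which pairs are edges.

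Given $X_0,\dots,X_{t-1}$, consider the membership bits of the pairs in $\mathcal G_j\times U_j$ that have not yet appeared. Under $P$, they are independent with law $\nu$. Under $Q$, the only difference is that the bits of set $i$ are copied from $z$.

Fix a round $t$. All expectations below are under $P$. Define:

- $W$, the elements $e\in U_j$ such that $(i,e)$ is in round $t$;
- $K$, the elements of $U_j$ paired in round $t$ with a set from a later group;
- $Y$, the state $M_{t-1}$, the lists of rounds $1,\dots,t$, and the columns of $K$.

Given $Y$, the state $M_t$ is a function of the round-$t$ membership bits of $\mathcal G_j$. Consider its law when all these bits are drawn from $\nu$, and its law when the bits of set $i$ are instead fixed to $w\in\{0,1\}^W$. Let $\phi(Y,i,w)$ be the squared Hellinger distance between the two. The list of round $t$ has the same law in both experiments, so
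$$\mathbb EH_t^2=\mathbb E\,\phi(Y,i,z_W).$$

*A typical set has little effect on the memory.* Given $Y$, the round-$t$ bits of different sets in $\mathcal G_j$ are independent. Their mutual informations with $M_t$ therefore sum to at most $s$. The index $i$ is uniform and independent of $Y$. So, for a fresh $w\sim\nu$,
$$\mathbb E\,\phi(Y,i,w)\le s/m_j.\tag{3}$$

To pass from a fresh $w$ to $z_W$, we must show that $Y$ reveals little about $z_W$. Let $\Gamma(w)=P[z_W=w\mid Y,i]/\nu(w)$, and let $a=4/c$, which is an integer.

▷ **Claim 17.** For a fresh $w\sim\nu$, we have $\mathbb E\,\Gamma(w)^a=O(1)$, uniformly in $t$.

*Proof.* Let $Y'$ consist of $i$, the lists of rounds before $t$, the set $K$, and the columns of $K$. Given $Y'$, the coordinates of $z$ outside $K$ have law $\nu$. Let $\pi$ be the conditional probability, given $Y'$, of the realised state $M_{t-1}$. Let $\psi$ be the law of $z$ given $(Y',M_{t-1})$. Outside $K$, its density with respect to $\nu$ is at most $1/\pi$.

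Given $Y'$, the list of round $t$ is independent of $(z,M_{t-1})$. Hence $\psi$ is also the law of $z$ given $(Y,i)$. Let $U^*$ be the elements of $U_j$ whose pair with set $i$ did not appear before round $t$. Given $(Y',M_{t-1})$, the set $W$ contains each element of $U^*$ independently with probability $q$.

Draw $z^1,\dots,z^a$ independently from $\psi$, and put
$$\xi_e=\frac{\mathbf 1[z_e^1=\dots=z_e^a]}{\nu(z_e^1)^{a-1}}-1,\qquad\Xi=\sum_{e\in U^*\setminus K}\xi_e.$$
Each $\xi_e$ lies in $[-1,D-1]$, where $D=\min(d_j,1-d_j)^{1-a}$ is a constant. For fixed $W$, expanding the $a$th power gives
$$\mathbb E_w\Gamma(w)^a=\sum_w\frac{\psi(z_W=w)^a}{\nu(w)^{a-1}}=\mathbb E_\psi\prod_{e\in W}(1+\xi_e).$$
Averaging over $W$,
$$\mathbb E[\Gamma(w)^a\mid Y',M_{t-1}]=\mathbb E_\psi\prod_{e\in U^*}(1+q\xi_e)\le\exp(qD|K|)\cdot\mathbb E_\psi\exp(q\Xi).$$

If the $a$ copies were drawn from $\nu$ outside $K$, the terms of $\Xi$ would be independent with mean zero. So Jensen's inequality, the density bound, and Hoeffding's lemma give
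$$\mathbb E_\psi\exp(q\Xi)\le\big(\mathbb E_\psi\exp(asq\Xi)\big)^{1/(as)}\le\Big(\pi^{-a}\exp\big(a^2s^2q^2D^2n/8\big)\Big)^{1/(as)}=\pi^{-1/s}\exp\big(aD^2sq^2n/8\big).$$
The last exponential is $O(1)$, since $sq^2n=s/m_{j+1}\le1$. There are at most $2^s$ states, so $\mathbb E[\pi^{-1/s}\mid Y']\le(\mathbb E[\pi^{-1}\mid Y'])^{1/s}\le2$.

Finally, each element lies in $K$ independently, with probability at most $qkm_{j+1}$. Hence
$$\mathbb E\exp(qD|K|)\le\exp\big(nqkm_{j+1}(\exp(qD)-1)\big)=\exp\big(O(nq^2m_{j+1})\big)=O(1).\qquad◁$$

*Summing over the rounds.* By Hölder's inequality, the bound $\phi\le1$, (3), and Claim 17,
$$\mathbb EH_t^2=\mathbb E[\Gamma(w)\phi(Y,i,w)]\le\big(\mathbb E\,\Gamma(w)^a\big)^{1/a}\big(\mathbb E\,\phi(Y,i,w)\big)^{1-1/a}=O\big((s/m_j)^{1-1/a}\big).$$
Write $\beta=3^jc\ge3c$. Then $r=O(n^{1-3\beta/2}\log n)$ and $(s/m_j)^{1-1/a}\le n^{-1+\beta+c+c/4}$. Therefore
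$$\sum_{t=1}^r\mathbb EH_t^2=O\big(n^{-\beta/2+5c/4}\log n\big)=O\big(n^{-c/4}\log n\big).$$
By Lemma 16, the laws of $(X_0,\dots,X_r)$ under $P$ and $Q$ are at distance $o(1)$. So, under $Q$, the algorithm returns $i$ with probability at most $k/m_j+1/n+o(1)=o(1)$. ◀

**Completing the proof.** Suppose an algorithm achieves a factor of $1/2+\varepsilon$ whenever $\mathrm{OPT}\ge m$, and uses at most $n^c/2$ bits. By Claim 14, our instance satisfies the promise with probability $1-o(1)$. The expected coverage of the algorithm is then at least
$$(1/2+\varepsilon)(1-A_{k+1}-o(1))\,n.$$
Fix its random bits so that this expectation does not decrease. After adding a counter for the position in the stream, we have a deterministic algorithm with at most $s$ bits of memory.

By Lemma 15, this algorithm returns no needle, with probability $1-o(1)$. By Claim 14, its expected coverage is then at most $(1/2+1/(4b)+o(1))n$. Both $A_{k+1}$ and $1/b$ are $O(k^{-1/3})$, so the two bounds contradict each other once $k$ is large enough in terms of $\varepsilon$. The algorithm must therefore use more than $n^c/2\ge m^c/2$ bits, which proves Theorem 4.

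## References

1. Alexandr Andoni, Andrew McGregor, Krzysztof Onak, and Rina Panigrahy. Better bounds for frequency moments in random-order streams, 2008. arXiv:0808.2222.
2. Ashwinkumar Badanidiyuru, Baharan Mirzasoleiman, Amin Karbasi, and Andreas Krause. Streaming submodular maximization: Massive data summarization on the fly. In *KDD*, 2014.
3. Ziv Bar-Yossef, T. S. Jayram, Ravi Kumar, D. Sivakumar, and Luca Trevisan. Counting distinct elements in a data stream. In *RANDOM*, 2002.
4. MohammadHossein Bateni, Hossein Esfandiari, and Vahab Mirrokni. Almost optimal streaming algorithms for coverage problems. In *SPAA*, 2017.
5. Mihir Bellare and John Rompel. Randomness-efficient oblivious sampling. In *FOCS*, 1994.
6. Mark Braverman, Ankit Garg, Tengyu Ma, Huy L. Nguyen, and David P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *STOC*, 2016.
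7. Gruia Călinescu, Chandra Chekuri, Martin Pál, and Jan Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6):1740–1766, 2011.
8. Amit Chakrabarti, Andrew McGregor, and Anthony Wirth. Improved algorithms for maximum coverage in dynamic and random order streams. In *ESA*, 2024. arXiv:2403.14087.
9. Uriel Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4):634–652, 1998.
10. Moran Feldman, Ashkan Norouzi-Fard, Ola Svensson, and Rico Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. In *STOC*, 2020.
11. Piotr Indyk and Ali Vakilian. Tight trade-offs for the maximum k-coverage problem in the general streaming model. In *PODS*, 2019.
12. T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. In *RANDOM*, 2009.
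13. Michael Kapralov, Slobodan Mitrović, Ashkan Norouzi-Fard, and Jakab Tardos. Space efficient approximation to maximum matching size from uniform edge samples. In *SODA*, 2020.
14. Sanjeev Khanna, Christian Konrad, and Cezar-Mihail Alexandru. Set cover in the one-pass edge-arrival streaming model. In *PODS*, 2023.
15. Paul Liu, Aviad Rubinstein, Jan Vondrák, and Junyao Zhao. Cardinality constrained submodular maximization for random streams. In *NeurIPS*, 2021.
16. Shachar Lovett and Jiapeng Zhang. Streaming lower bounds and asymmetric set-disjointness. In *FOCS*, 2023. arXiv:2301.05658.
17. Andrew McGregor and Hoa T. Vu. Better streaming algorithms for the maximum coverage problem. *Theory of Computing Systems*, 63:1595–1619, 2019.
18. Aravind Srinivasan. Distributions on level-sets with applications to approximation algorithms. In *FOCS*, 2001.
19. Rowan Warneke, Farhana Choudhury, and Anthony Wirth. Maximum coverage in random-arrival streams. In *ESA*, article 102, 2023.
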